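# Tight Analysis and Algorithm for Tracking under Two Discrepancies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mohri and Muñoz Medina measure distribution drift with two discrepancies: one compares the losses of hypotheses, the other their disagreements. We ask whether the second is ever needed for optimal learning, and show that it is. For binary classification, we determine the minimax rates up to absolute constants in terms of the VC-dimension $d$, the drift $\Delta$, the sample size and the best-in-class error $\eta$. When both discrepancies are bounded, the long-run excess error is of order $(\eta d\Delta)^{1/3}+(d\Delta)^{1/2}$, exactly as under the stronger $L_1$ assumption. When only the first is bounded, $d$ is multiplied by a logarithmic factor that no algorithm can avoid, and truncated empirical risk minimization is optimal. The faster rate requires a predictor outside the hypothesis set. We obtain it with a new algorithm based on a linear program over pairs of hypotheses.

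## 1 Introduction

Classical learning guarantees concern a test point with the same distribution as the training points. When the environment changes gradually, a guarantee must also depend on how far consecutive distributions can be from each other. A weaker measure of this change covers more environments, but it may also make learning harder.

Helmbold and Long [16] studied drifting targets, and Bartlett [3] allowed the joint distribution to move by $\Delta$ in $L_1$ distance at each step. For that model, Long [18] obtained an excess error of $O((d\Delta)^{1/3})$ in the agnostic case and $O((d\Delta)^{1/2})$ in the realizable case, matching the lower bounds of [4, 16]. Mohri and Muñoz Medina [24] showed that the agnostic rate is preserved when the $L_1$ distance is replaced with the $\mathcal Y$-discrepancy, the largest change in the loss of a hypothesis. They also consider the discrepancy of [5, 20], the largest change in the disagreement of two hypotheses. It serves in their work as an upper bound on the $\mathcal Y$-discrepancy that can be estimated from unlabeled data. Later work treats unknown drift [12, 23], dependent samples [14] and Massart noise [19].

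The known discrepancy bounds rely on the learner being *proper*, that is, returning a member of the hypothesis set $H$. Yet proper learners lose a logarithmic factor when the best-in-class error is small, even without drift [7, 13]. In the i.i.d. setting, this factor was removed by voting in the realizable case [1, 11, 25, 26]. It was then removed for most error levels by Hanneke, Larsen and Zhivotovskiy [13], and for all of them by Mathiasen, Qian and Zhivotovskiy [22]. These learners are improper, as is Long's realizable one, and the definition of neither discrepancy refers to the loss of a predictor outside $H$.

This paper asks which of the two discrepancies allows a learner to keep the benefit of being improper. Under the $\mathcal Y$-discrepancy alone, we show that the benefit is entirely lost in the worst case: the algorithm of [24] is minimax optimal at every error level, logarithms included. Under both discrepancies, it is entirely kept: the minimax rate is that of the $L_1$ model. For example, with a fixed target in $H$, the optimal long-run error is of order

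$$\sqrt{d\Delta}\ \text{ under the discrepancy},\qquad \sqrt{d\Delta\log\tfrac1{d\Delta}}\ \text{ under the }\mathcal Y\text{-discrepancy}.$$

We first introduce improper predictors whose loss is controlled by the two discrepancies (Section 3). We then give an algorithm that uses them to attain the optimal i.i.d. rate of [22], in expectation, simultaneously for all test distributions at small discrepancy from the training distributions (Section 4). This yields both of Long's rates, and all intermediate ones, without an $L_1$ assumption. The tracking bounds and the matching lower bounds are in Section 5, whose Theorem 3 is our main result.

## 2 Preliminaries

This section fixes the notation and the learning scenario, and collects the probabilistic tools we need.

We consider the zero-one loss on $\mathcal X\times\mathcal Y$ with $\mathcal Y=\{0,1\}$. The hypothesis set $H$ has VC-dimension at most $d$, where $d\ge1$. To avoid measurability issues, we assume that $H$ is countable, and we order it once and for all to break ties. The *error set* of $h$ is $E_h=\{(x,y):h(x)\ne y\}$. These sets also form a family of VC-dimension at most $d$.

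A predictor is a function $g:\mathcal X\to[0,1]$ giving the probability of predicting 1. Its expected loss is $\mathcal L_D(g)=\mathbb E_{(x,y)\sim D}|g(x)-y|$. We write $D(\phi)$ for $\int\phi\,dD$. The letter $C$ denotes an absolute constant that may change from line to line.

**Definition 1 ([20, 24]).** For two distributions $D,D'$ on $\mathcal X\times\mathcal Y$, let

$$\begin{aligned}
\operatorname{disc}_{\mathcal Y}(D,D')&=\sup_{h\in H}|D(E_h)-D'(E_h)|,\\
\operatorname{disc}(D,D')&=\sup_{h,h'\in H}|D(E_h\triangle E_{h'})-D'(E_h\triangle E_{h'})|.
\end{aligned}$$

We denote the larger of the two by $\operatorname{disc}^*$. All three satisfy the triangle inequality and are at most the $L_1$ distance. If the labels are given by a fixed $f\in H$, then $\operatorname{disc}^*=\operatorname{disc}$.

We call $W=E_h\cap E_{h'}$ the *overlap* of $h$ and $h'$. Since $2\cdot\mathbf 1_W=\mathbf 1_{E_h}+\mathbf 1_{E_{h'}}-\mathbf 1_{E_h\triangle E_{h'}}$, every overlap satisfies

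$$|D(W)-D'(W)|\le\tfrac32\operatorname{disc}^*(D,D').\tag{1}$$

The mass of an overlap is known as the joint error or tandem loss. This decomposition is familiar from PAC-Bayesian analyses of voting and adaptation [10, 17, 21].

The learner receives independent examples drawn from $D_1,\dots,D_T$ and is evaluated on $D=D_{T+1}$. We write $\mathcal L^*=\inf_{h\in H}\mathcal L_D(h)$. The *excess error* of an algorithm with output $g$ is $\mathbb E[\mathcal L_D(g)]-\mathcal L^*$.

**Definition 2.** Fix $d$, $T$, $\Delta\ge0$, $\eta\in[0,1]$ and a divergence $\operatorname{div}$. A sequence of distributions is *admissible* if $\mathcal L^*\le\eta$ and $\operatorname{div}(D_t,D_{t+1})\le\Delta$ for all $t\le T$. The minimax tracking error is

$$\mathcal E(\operatorname{div})=\sup_{H}\ \inf_{\text{algorithms}}\ \sup_{\text{admissible sequences}}\big(\mathbb E[\mathcal L_D(g)]-\mathcal L^*\big),$$

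where $H$ ranges over hypothesis sets of VC-dimension at most $d$ and algorithms may be randomized. We write $\mathcal E^{\rm prop}(\operatorname{div})$ when the output must belong to $H$.

By a *sample* of size $n$ we mean $n$ independent points, not necessarily identically distributed. Its *mean law* $P$ is the average of their distributions, and $\widehat P$ is its empirical distribution. We use three known results.

*Bernstein's inequality* [6]. For a fixed set $A$, with probability at least $1-2e^{-\tau}$,

$$|\widehat P(A)-P(A)|\le\sqrt{2P(A)\tau/n}+\tau/n.\tag{2}$$

In that event, each of $P(A)$ and $\widehat P(A)$ is at most twice the other plus $4\tau/n$. Also, for $K$ functions with $|\phi|\le1$ and $P(\phi^2)\le v$,

$$\mathbb E\max_\phi|\widehat P(\phi)-P(\phi)|\le C\Big(\sqrt{v\log(2K)/n}+\log(2K)/n\Big).\tag{3}$$

*Haussler's packing bound* [15]. For any distribution $\mu$ on $\mathcal X$ and $s\in(0,1]$, a subset of $H$ whose pairwise disagreements under $\mu$ exceed $s$ has at most $e(d+1)(2e/s)^d<(30/s)^d$ elements.

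*The overlap bound of Rawal and Zhivotovskiy* [25, Proposition 2.2]. Let a map $X$ assign to every $m$-tuple of points a set that contains none of them, taken from a family of VC-dimension at most $d$. For independent $S,S'\sim Q^m$ and every integer $\ell\ge1$,

$$\mathbb E\big[Q(X(S)\cap X(S'))^\ell\big]\le\big(C(d+\ell)/m\big)^\ell.\tag{4}$$

The first lemma is a localized form of the classical VC bound. We prove it because our samples are not identically distributed.

**Lemma 1.** *For a sample of size $n$ and a fixed set $A$, with probability at least $1-e^{-\tau}$,*

$$\sup_{h\in H}\big[P(E_h\cap A)-3\widehat P(E_h\cap A)\big]\le\frac2n\Big[d\log\Big(e+\frac{2enP(A)}d\Big)+\tau\Big].$$

*The same bound with $\tau=0$ holds in expectation.*

*Proof.* Let $\Phi$ be the supremum. By Jensen's inequality, $\mathbb E e^{n\Phi/2}$ can only increase when $P$ is replaced with the empirical distribution of an independent copy of the sample. Swap the two copies of each point independently with probability $1/2$. For a fixed trace of $E_h\cap A$ on the $2n$ points, each pair contributes to the expectation over swaps a factor equal to $1$, $e^{-1}$ or $(e^{1/2}+e^{-3/2})/2<1$. Hence $\mathbb Ee^{n\Phi/2}$ is at most the expected number of traces.

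Let $Y$ count the points in $A$ and let $\mu=\mathbb EY=2nP(A)$. By Sauer's lemma, the expected number of traces is at most

$$\sum_{j\le d}\mathbb E\binom Yj\le\sum_{j\le d}\frac{\mu^j}{j!}\le(e+e\mu/d)^d.$$

Markov's and Jensen's inequalities give the two claims. ∎

The second lemma adapts (4) to two random subsamples of the same sample.

**Lemma 2.** *Let $U_1,\dots,U_m$ be i.i.d. from $Q$, let $R$ be a fixed set, and let $J_1,J_2$ be independent uniform subsets of $[m]$. For $i=1,2$, let $X_i$ be an error set or the empty set, determined by $J_i$, $(U_s)_{s\in J_i}$ and $\{(s,U_s):U_s\in R\}$. Assume that $X_i\setminus R$ contains no $U_s$ with $s\in J_i$. Then, for $\tau\ge1$, with probability at least $1-3e^{-\tau}$,*

$$Q\big((X_1\cap X_2)\setminus R\big)\le C(d+\tau)/m.$$

*Proof.* Let $\theta=1-Q(R)$. We may assume $\theta m\ge32\tau$, since the claim is otherwise trivial. Let $K_i$ be the set of $s\in J_i\setminus J_{3-i}$ with $U_s\notin R$. Its size is binomial with mean $\theta m/4$. By Chernoff's bound, both sizes are at least $\theta m/8$, except with probability $2e^{-\tau}$.

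Condition on $J_1,J_2$, on $\{(s,U_s):U_s\in R\}$ and on $(U_s)_{s\in J_1\cap J_2}$. The points indexed by $K_1$ and $K_2$ now form two independent i.i.d. samples from $Q'=Q(\cdot\mid R^c)$. The set $X_i'=X_i\setminus R$ is a function of the $i$th sample and avoids it.

Let $p_i(z_1,\dots,z_\ell)$ be the conditional probability that $X_i'$ contains $z_1,\dots,z_\ell$. With norms taken in $L_2(Q'^\ell)$,

$$\mathbb E\,Q'(X_1'\cap X_2')^\ell=\langle p_1,p_2\rangle\le\|p_1\|\,\|p_2\|.$$

Each $\|p_i\|^2$ is a moment of the form (4), for a family of VC-dimension at most $d+1$. Take $\ell=\lceil\tau\rceil$, apply Markov's inequality and multiply by $\theta$. ∎

## 3 Drifting PAC scenario

In this section and the next, we assume that

$$\operatorname{disc}^*(D_t,D)\le q\qquad\text{for all }t\le T.\tag{5}$$

The same bound then holds for any average of the $D_t$. In view of (1), we look for predictors whose loss is bounded pointwise by a combination of overlaps. The simplest is a majority of three. The level-set argument in the following proof is due to Aden-Ali et al. [1].

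**Theorem 1.** *Let $h_1,h_2,h_3$ be empirical risk minimizers on three disjoint blocks of $n$ examples, and let $\phi=\sum_{i<j}\mathbf 1_{E_{h_i}\cap E_{h_j}}$. The loss of their majority vote is at most $\phi$ at every point, and under (5),*

$$\mathbb E\,D(\phi)\le C(\mathcal L^*+d/n+q).$$

*Proof.* The majority errs only when two voters do. Let $p_i(z)=\Pr[z\in E_{h_i}]$. By independence,

$$\mathbb E D(\phi)=\sum_{i<j}D(p_ip_j)\le\sum_iD(p_i^2).$$

The function $p_i^2$ is the expected indicator of the overlap of $h_i$ with an independent copy of itself. Thus (1) gives $D(p_i^2)\le P_i(p_i^2)+3q/2$, where $P_i$ is the mean law of block $i$.

Let $\gamma=\mathcal L^*+q+d/n$. The expected training error of $h_i$ is at most $\gamma$. For $s\in(0,1]$, put $A=\{p_i>s\}$ and $y=P_i(A)/\gamma$. Since $t\mapsto t\log(e+c/t)$ is increasing for $c\geq0$, Lemma 1 gives

$$s\gamma y\le\mathbb E\,P_i(E_{h_i}\cap A)\le3\gamma+2\gamma\log(e+2ey)\le C\gamma(1+y^{1/3}).$$

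Hence $y\le Cs^{-3/2}$, and $P_i(p_i^2)=\int_0^12s\,P_i(p_i>s)\,ds\le C\gamma$. ∎

Theorem 1 settles the realizable case. For an excess error bound, we need the coefficient of $\mathcal L^*$ to be one. We achieve this with pairs of hypotheses that are unlikely to disagree at any given point.

**Definition 3.** A *list* is a finite indexed family $(h_i)_{i\in F}$ in $H$, with repetitions allowed. We write $E_i=E_{h_i}$, and $W_{ij}=E_i\cap E_j$ for $i\neq j$. A *pairing* $\pi$ is a distribution over pairs of distinct indices. We set

$$\phi_\pi=\mathbb E_{(i,j)\sim\pi}\mathbf 1_{W_{ij}},\qquad \operatorname{cr}(\pi)=\max_{x\in\mathcal X}\Pr_{(i,j)\sim\pi}[h_i(x)\ne h_j(x)].$$

The second part of the next lemma is a minimax form of the short-edge lemma of Chazelle and Welzl [9].

**Lemma 3.** *(i) If $\operatorname{cr}(\pi)<1$, there is a predictor $g_\pi$ whose loss is at most $\phi_\pi/(1-\operatorname{cr}(\pi))$ at every point. (ii) Every list of $K\ge2$ hypotheses has a pairing with $\operatorname{cr}(\pi)\le30K^{-1/d}$.*

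*Proof.* For (i), take $g_\pi(x)=\phi_\pi(x,0)/(\phi_\pi(x,0)+\phi_\pi(x,1))$. The denominator is the probability that the pair agrees at $x$.

For (ii), Haussler's bound shows that under any distribution on $\mathcal X$, some pair disagrees with probability at most $30K^{-1/d}$. The list distinguishes only finitely many types of points, so the minimax theorem for finite games applies. ∎

We now fix the scales used until the end of Section 4. Let $n$ be a block size and let $\eta\in(0,1]$. Put $a=(\eta n/d)^{1/6}$, $\beta=d/n$ and

$$\begin{gathered}
\epsilon=a^3\beta=\sqrt{\eta d/n},\qquad \nu=a^4\beta,\qquad u=a^{9/2}\beta,\\
\lambda=a^{-3},\qquad I=da^{3/2},\qquad N=\lceil(30/\lambda)^d\rceil.
\end{gathered}$$

We assume that $a\ge a_0$ for a sufficiently large absolute constant $a_0$. The notation $o(\cdot)$ refers to $a\to\infty$, uniformly in all other parameters. Each of $I/n,\epsilon,\nu,u,\eta$ is $o(\cdot)$ of the next, and

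$$\lambda\eta=\beta/\lambda=\epsilon,\qquad uI/n=\epsilon^2,\qquad\sqrt{\eta I/n}=o(\nu),\qquad\log N\le4d\log a.\tag{6}$$

A *team* is a set of $N$ members of a list. By Lemma 3, every team has a pairing with $\operatorname{cr}(\pi)\le\lambda$.

Given a list and a sample, consider the linear program

$$\min_\pi\ \widehat P(\phi_\pi)\qquad\text{subject to}\qquad\operatorname{cr}(\pi)\le2\lambda.\tag{7}$$

It can overfit if there are many different overlaps to choose from. We show that the optimal value is then smaller by enough to pay for the overfitting. The idea that disagreeing near-optimal hypotheses can be turned to the learner's advantage appears in [8, 13].

**Proposition 1.** *Let $P$ be the mean law of a sample of size at least $n/2$, and let $b\le2\eta$. Let $F$ be a fixed list with $\log|F|\le I$, with a set $R_i$ attached to each member. Assume that*

1. *$P(R_i)\le b+u$ and $P(W_{ij}\setminus R_i)\le u$ for all distinct $i,j\in F$;*
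2. *some team in $F$ has $P(W)\le b$ for all of its overlaps $W$.*

*Then a solution $\widehat\pi$ of (7) satisfies $\mathbb E\,P(\phi_{\widehat\pi})\le b+C\epsilon$.*

*Proof.* The team provides a pairing $\pi_0$ with $\operatorname{cr}(\pi_0)\le\lambda$ and $P(\phi_{\pi_0})\le b$. Write the minimum of $P(\phi_\pi)$ over feasible pairings as $b-G$, with $G\ge0$. Let $Z=\max_{i\ne j}|\widehat P(W_{ij})-P(W_{ij})|$. Then

$$P(\phi_{\widehat\pi})\le b-G+2Z.\tag{8}$$

We bound $\mathbb EZ$ in terms of $G$. Put $\Gamma=30G/\lambda$ and $v_0=2G+u$.

*Packing.* Fix $v\ge v_0$. Let $K\subseteq F$ be a maximal set with $P(W_{ij})\le b-v$ for all distinct $i,j\in K$. If $|K|\ge2$, let $\pi_1$ be the pairing on $K$ given by Lemma 3, and put $\theta=\min\{1,\lambda|K|^{1/d}/30\}$. The pairing $(1-\theta)\pi_0+\theta\pi_1$ is feasible and has value at most $b-\theta v$. Thus $\theta\le G/v<1$. In all cases,

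$$|K|\le\max\{1,\Gamma/v\}^d.$$

*Covering.* Assign a center in $K$ to each $i\in F$. If $i\in K$, the center is $i$. Otherwise it is some $l\in K$ with $P(W_{il})>b-v$, which exists by maximality. For such a pair,

$$P(R_i\setminus W_{il})=P(R_i)-P(W_{il})+P(W_{il}\setminus R_i)\le v+2u\le3v,$$

and likewise $P(R_l\setminus W_{il})\le3v$.

Suppose that $i$ and $i'$ have the same center $l$, and let $j\ne i$. Along the sequence

$$W_{ij},\quad R_i,\quad W_{il},\quad R_l,\quad W_{li'},$$

the part of each set lying outside the next has mass at most $u,3v,u,3v$ respectively. Since $W_{li'}\subseteq E_{i'}$, we get $P(W_{ij}\setminus E_{i'})\le8v$. If some of $i,i',l$ coincide, the corresponding steps are omitted.

Consequently, if $i,i'$ share a center and so do $j,j'$, then $P(W_{ij}\triangle W_{i'j'})\le32v$. The family of overlaps therefore has a $32v$-net in $L_1(P)$ of size at most $\max\{1,\Gamma/v\}^{2d}$.

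*Chaining.* Use these nets at the scales $v_k=2^kv_0$, up to the first index $k^*$ with $v_{k^*}\ge\Gamma$. Since $\Gamma/v_0\le15/\lambda$, we have $k^*\le C\log a$. The last net is a single overlap, of mass at most $b+2u\le3\eta$.

Apply (3) to this overlap, to the links between consecutive nets, and to the links from all overlaps to the first net. This gives

$$\frac{\mathbb EZ}{C}\le\sqrt{\frac\eta n}+\sum_{k<k^*}\Big(\sqrt{v_k\beta\log\tfrac{2\Gamma}{v_k}}+\beta\log\tfrac{2\Gamma}{v_k}\Big)+\sqrt{\frac{v_0I}n}+\frac In.$$

The sum is at most $C(\sqrt{\Gamma\beta}+\beta\log^2a)$. By (6), $\Gamma\beta=30G\epsilon$ and $v_0I/n\le2G\epsilon+\epsilon^2$. Hence $\mathbb EZ\le C(\sqrt{G\epsilon}+\epsilon)$. The claim follows from (8) and the inequality $C\sqrt{G\epsilon}-G\le C^2\epsilon/4$. ∎

## 4 Algorithm

We now construct a list to which Proposition 1 can be applied. Until Theorem 2, we assume (5) with $q\le\epsilon$, and $\mathcal L^*\le\eta$. For the analysis, fix $f\in H$ with $\mathcal L_D(f)\le\mathcal L^*+\epsilon$ and put $B=E_f$.

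Hypotheses fitted to random subsamples that avoid $B$ have overlaps almost contained in $B$. If all these overlaps miss a substantial part of $B$, they already improve on $f$. Otherwise, one of them approximates $B$, which makes it easier to guess larger subsamples that avoid $B$. Three rounds of this refinement suffice.

### 4.1 Construction of the list

Let $S$ be a block of $n$ examples with empirical distribution $Q$. For $k=0,\dots,3$, let $\nu_k=\eta a^{-k}$, so that $\nu_2=\nu$ and $\nu_3=\epsilon$. Put

$$m_k=\lceil d\log^2a/\nu_k\rceil\le2d\log^2a/\nu_k,\qquad M=\lceil\exp(da^{5/4})\rceil.$$

Draw three *pools* $U^1,U^2,U^3$ of sizes $m_1,m_2,m_3$ by sampling positions of $S$ uniformly with replacement. Their total size is at most $6na^{-3}\log^2a\le n/2$. The positions never drawn form the *held-out sample*, with mean law $P$ and empirical distribution $\widehat P$.

Start with $\mathcal R_0=\{\emptyset\}$. In round $k=1,2,3$, build a list $F_k$ as follows.

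1. Discard each $R\in\mathcal R_{k-1}$ that contains more than $9\eta m_k$ points of $U^k$, counted with multiplicity.
2. For each remaining $R$, enumerate the distinct *patterns* $V=\{s:U^k_s\in R\cap E_h\}$, $h\in H$.
3. For each pair $(R,V)$, draw $M$ independent uniform subsets $J\subseteq[m_k]$. For each $J$, add to $F_k$ the first hypothesis that is correct on $(U_s^k)_{s\in J\setminus V}$, if there is one. Call $R$ its *parent*.
4. Let $\mathcal R_k$ be the family of overlaps of $F_k$.

Let $F$ be the concatenation of the three lists, and let $R_i$ be the parent of member $i$. By Sauer's lemma, each $R$ has at most $a^{4d}$ patterns. Thus $|F_k|\le a^{4d}M|\mathcal R_{k-1}|$ and $|\mathcal R_k|\le|F_k|^2$, which gives

$$\log|F|\le Cda^{5/4}=o(I).$$

Let $\mathcal G$ denote the drawn positions, the examples at these positions, and the subsets $J$. The list and $P$ are determined by $\mathcal G$. Given $\mathcal G$, the held-out examples are independent with their original distributions. Given $S$, on the other hand, the pools are i.i.d. from $Q$. The next proof uses both facts.

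**Proposition 2.** *Let $p=P(B)$. With probability at least $1-C\lambda$ over $\mathcal G$, we have $P(W_{ij}\setminus R_i)\le u$ for all distinct $i,j\in F_3$, and at least one of the following holds:*

- *(A) some team in $F$ has $P(W)\le p-\nu/4$ for all of its overlaps;*
- *(B) some team in $F_3$ has $P(W)\le p+\epsilon$ for all of its overlaps, and has a common parent $R$ with $P(R)\le p+\nu$.*

*Proof.* We exclude a bounded number of events, each of probability at most $C\lambda$. Note that a union of $e^{o(I)}$ events of probability at most $Ce^{-I}$ is such an event. Since $\mathbb EQ(B)\le\eta+2\epsilon$, inequality (2) with $\tau=I$ allows us to assume that $Q(B)\le2\eta$.

*Step 1: comparing $P$ and $Q$.* Given $\mathcal G$, apply (2) with $\tau=I$ to the held-out sample and to all sets $A$ of the form $W_{ij}\setminus R_i$, $W_{ij}\setminus B$ or $B\setminus W_{ij}$. Since $\widehat P\le2Q$, all these sets satisfy

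$$P(A)\le4Q(A)+o(\epsilon).\tag{9}$$

Given $S$, inequality (2) also shows that the pools contain at most $Cn\epsilon\log^2a=o(n\nu)$ points of $B$. Hence the sets $A=B\setminus W_{ij}$ satisfy

$$Q(A)\le\widehat P(A)+o(\nu)\le2P(A)+o(\nu).\tag{10}$$

*Step 2: overlaps nearly lie in the parents.* Condition on $S$ and the first two rounds. Index the potential members of $F_3$ by their parent, the lexicographic rank of their pattern, and the number of their draw. Their subsets $J_i$ can be drawn in advance, independently of $U^3$. Give a potential member that is not created the empty error set.

Then $E_i$ depends only on $J_i$, the pool points indexed by $J_i$, and the positions and values of the pool points in $R_i$. Moreover, $E_i\setminus R_i$ avoids the points indexed by $J_i$. Lemma 2, with $R=R_i\cup R_j$ and $\tau=I$, gives for all $i\ne j$

$$Q\big(W_{ij}\setminus(R_i\cup R_j)\big)\le CI/m_3=o(u).$$

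By (2) with $\tau=I$, every parent that is not discarded has $Q$-mass at most $19\eta$. Since $m_3\ge da^3\ge16I$, Chernoff's bound shows that every $J_i$ has at least $m_3/4$ elements. For each $i,j$ with $Q(R_j)\le19\eta$, apply Lemma 1 to the points indexed by $J_i$, with $A=R_j\setminus R_i$ and $\tau=I$. The empirical term vanishes, so

$$Q\big(E_i\cap(R_j\setminus R_i)\big)\le C(d\log a+I)/m_3=o(u).$$

Adding the two bounds and using (9) proves the first assertion.

*Step 3: one round of refinement.* Call $R\in\mathcal R_k$ *good* if $Q(R\triangle B)\le2\nu_k$. Condition on $S$ and the rounds before $k$, and fix a good $R\in\mathcal R_{k-1}$. We claim that, except with probability $C\lambda$, the list $F_k$ contains a team with parent $R$ all of whose overlaps satisfy

$$Q(W\setminus B)=o(\nu_k).\tag{11}$$

We have $Q(R)\le4\eta$ and $Q(B\setminus R)\le2\nu_{k-1}$. By (2) with $\tau=3\log a$, the set $R$ is not discarded, and at most $9da\log^2a$ points of $U^k$ lie in $B\setminus R$.

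Consider the pattern of $f$, namely $V=\{s:U_s^k\in R\cap B\}$. Call a draw $J$ for $(R,V)$ *clean* if it indexes no point of $B\setminus R$. Given the pool, the number of clean draws is binomial with mean at least

$$M2^{-9da\log^2a}\ge\max\{2N,4/\lambda\}.$$

By Chebyshev's inequality, at least $N$ draws are clean, except with probability $\lambda$.

For a clean draw, $J\setminus V=\{s\in J:U^k_s\notin B\}$. A hypothesis is therefore created, since $f$ is correct on these points. Whether a draw is clean depends only on which points of $B$ it indexes. Thus, given the pool, the sets $J\setminus V$ of the first $N$ clean draws are independent uniform subsets of $\{s:U_s^k\notin B\}$.

The resulting team therefore has the same conditional law as one obtained by drawing $N$ unrestricted uniform subsets and fitting their points outside $B$. Lemma 2 applies to the latter team, with the fixed set $B$ and $\tau=2\log N+3\log a$. A union bound over its pairs gives $Q(W\setminus B)\le Cd\log a/m_k=o(\nu_k)$, as claimed.

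*Step 4: iteration.* The set $\emptyset\in\mathcal R_0$ is good. For $k=1,2$, consider the team from Step 3. If one of its overlaps has $Q(B\setminus W)\le\nu_k$, that overlap is good by (11), and we use it in the next round. Otherwise, (9), (10) and (11) show that all of its overlaps satisfy

$$P(W)=p+P(W\setminus B)-P(B\setminus W)\le p-\nu_k/2+o(\nu_k),$$

so (A) holds. If we reach round 3, then (9) and (11) give $P(W\setminus B)=o(\epsilon)$ for the overlaps of the last team, and $P(R\setminus B)=o(\nu)$ for its parent. Then (B) holds. ∎

### 4.2 Choice of the predictor

The algorithm uses six disjoint blocks of $n$ examples. Let $P_j$ and $\widehat P_j$ be the mean law and the empirical distribution of block $j$.

1. Build the list $F$ from block 1.
2. Find the team in $F$ whose largest overlap under $\widehat P_2$ is smallest, and let $\widehat b$ be this value. Let $\pi_1$ be a pairing on that team with $\operatorname{cr}(\pi_1)\le\lambda$.
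3. Let $F'=\{i\in F_3:\widehat P_2(R_i)\le\widehat b+2\nu\}$. Let $\pi_2$ solve (7) for $F'$ on the held-out sample of block 1.
4. For $k=1,2$, put $g_k=g_{\pi_k}$ and $\phi_k=\phi_{\pi_k}$. Let $g_3$ and $\phi_3$ be the majority vote and the function $\phi$ of Theorem 1, computed on blocks 3, 4 and 5.
5. Return $g_{\widehat k}$, where $\widehat k\in\{1,2,3\}$ minimizes $\widehat P_6(\phi_k)$.

If $\pi_1$ or $\pi_2$ is undefined, it is replaced with the pairing of two copies of an arbitrary hypothesis.

**Theorem 2.** *For every $T\ge1$, $\eta\in[0,1]$ and $q\ge0$, there is an algorithm whose output $g$ satisfies*

$$\mathbb E[\mathcal L_{D}(g)]\le\mathcal L^*+C\Big(\sqrt{\frac{\eta d}T}+\frac dT+q\Big)$$

*whenever (5) holds and $\mathcal L^*\le\eta$.*

*Proof.* The claim is trivial for $T<3$. Let $C_1$ be a large absolute constant. If $\eta\le C_1(d/T+q)$, the claim follows from Theorem 1. Otherwise, take $n=\lfloor\min\{T/6,\eta d/q^2\}\rfloor$. Then $a\ge a_0$ and $q\le\epsilon\le C(\sqrt{\eta d/T}+q)$. We show that the algorithm above has excess error at most $C\epsilon$.

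By (1), the masses of any overlap under $D$, $P$, $P_2$ and $P_6$ differ by at most $3\epsilon$. Apply (2) to block 2 with $\tau=I$, and use (6). With probability at least $1-\lambda$, every overlap $W$ of $F$ satisfies

$$\min\{P(W),\widehat P_2(W)\}\le3\eta\quad\Longrightarrow\quad|\widehat P_2(W)-P(W)|\le\nu/10.\tag{12}$$

Let $\Omega$ be the event that (12) and the conclusion of Proposition 2 hold. It is determined by $\mathcal G$ and block 2, and $\Pr[\Omega^c]\le C\lambda$. We always have $p\le\mathcal L^*+2\epsilon$, and on $\Omega$ we have $\widehat b\le p+\nu$. We define an index $k^\circ$ in three cases.

*Case 1: $\Omega$ holds and $\widehat b\le p-\nu/10$.* By (12), $P(\phi_1)\le p$. Set $k^\circ=1$.

*Case 2: $\Omega$ holds and $\widehat b>p-\nu/10$.* Alternative (A) would give $\widehat b\le p-\nu/4+\nu/10$, so (B) holds. The parent of its team satisfies $\widehat P_2(R)\le p+1.1\nu\le\widehat b+2\nu$, so this team lies in $F'$.

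Parents of members of $F_3$ are overlaps. Hence (12) shows that every $i\in F'$ has $P(R_i)\le p+4\nu\le p+u$. Conditionally on $\mathcal G$ and block 2, Proposition 1 applies to $F'$ with $b=p+\epsilon$. It bounds the conditional expectation of $P(\phi_2)$ by $p+C\epsilon$. Set $k^\circ=2$.

*Case 3: $\Omega$ fails.* Set $k^\circ=3$. Blocks 3, 4 and 5 are independent of $\Omega$, so Theorem 1 gives $\mathbb E[\mathbf 1_{\Omega^c}D(\phi_3)]\le C\lambda\eta=C\epsilon$.

With $\mu_k=P_6(\phi_k)$, the three cases give $\mathbb E\mu_{k^\circ}\le\mathcal L^*+C\epsilon$.

It remains to account for the final choice. Let $\zeta=\max_k|\widehat P_6(\phi_k)-\mu_k|/\sqrt{\mu_k}$, with $0/0=0$. Since $0\le\phi_k\le3$, we have $\mathbb E\zeta^2\le9/n$. The definition of $\widehat k$ gives

$$\mu_{\widehat k}-\mu_{k^\circ}\le\zeta\big(\sqrt{\mu_{\widehat k}}+\sqrt{\mu_{k^\circ}}\big),$$

so $\sqrt{\mu_{\widehat k}}\le\sqrt{\mu_{k^\circ}}+\zeta$. By Minkowski's inequality,

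$$\mathbb E\mu_{\widehat k}\le\big(\sqrt{\mathbb E\mu_{k^\circ}}+3/\sqrt n\big)^2\le\mathcal L^*+C\epsilon.$$

Finally, the loss of each $g_k$ is at most $\phi_k/(1-2\lambda)$. Therefore

$$\mathbb E\mathcal L_D(g_{\widehat k})\le\frac{\mathcal L^*+C\epsilon}{1-2\lambda}\le\mathcal L^*+C\epsilon,$$

where the last step uses $\lambda\mathcal L^*\le\epsilon$. ∎

## 5 Drifting tracking scenario

We now determine the minimax errors of Definition 2. For $w\ge1$, let

$$r(w)=\min\Big\{1,\ \sqrt{\frac{\eta w}T}+\frac wT+(\eta w\Delta)^{1/3}+(w\Delta)^{1/2}\Big\}.$$

The logarithmic factor that separates the two discrepancies is

$$\Lambda=\log\frac e{\bar\eta},\qquad\text{where}\quad\bar\eta=\min\big\{1,\max\{\eta,\ d/T,\ \sqrt{d\Delta}\}\big\}.$$

**Proposition 3.** *We have $\mathcal E(\operatorname{disc}^*)\le C\,r(d)$ and $\mathcal E^{\rm prop}(\operatorname{disc}_{\mathcal Y})\le C\,r(d\Lambda)$. The second bound is attained by empirical risk minimization on the most recent examples.*

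*Proof.* Let $w=d$ for the first bound and $w=d\Lambda$ for the second. We may assume that $\rho=r(w)<1$. Keep the last $n=\lceil\max\{w/\rho,\eta w/\rho^2\}\rceil$ examples. By the definition of $r$,

$$n\le T,\qquad w/n\le\rho,\qquad\eta w/n\le\rho^2,\qquad n\Delta\le2\rho.\tag{13}$$

The first bound is now Theorem 2 with $q=n\Delta$.

The second follows by standard localization. Let $P$ be the mean law of the retained examples, so that $\operatorname{disc}_{\mathcal Y}(P,D)\le2\rho$. Put $s=\eta+\rho\ge\bar\eta$ and $\tau=d\log(e+2en/d)$. Then $e^{-\tau}\le d/n\le\rho$. Since $d/n\le s/\Lambda$,

$$\frac\tau n\le\frac s\Lambda\log\Big(e+\frac{2e\Lambda}s\Big)\le Cs.$$

Choose $f$ with $\mathcal L_D(f)\le\mathcal L^*+\rho$, so that $P(E_f)\le3s$. Apply (2) to $E_f$, and Lemma 1 to the whole space. With probability at least $1-3\rho$, both $f$ and the empirical risk minimizer belong to $H_0=\{h:P(E_h)\le C_0s\}$, for an absolute constant $C_0\ge3$.

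Let $\psi=\mathbb E\sup_{H_0}|\widehat P(E_h)-P(E_h)|$ and $\widehat s=\sup_{H_0}\widehat P(E_h)$. Symmetrization requires only independence. Followed by Dudley's entropy integral [6] and Haussler's bound, it gives

$$\psi\le C\,\mathbb E\sqrt{\widehat s\log(e+1/\widehat s)\,d/n}.$$

The function $t\log(e+1/t)$ is increasing and concave, and $\mathbb E\widehat s\le C_0s+\psi$. Hence $\psi\le C\sqrt{(s+\psi)d\Lambda/n}$, and (13) gives $\psi\le C\rho$. The excess error is at most $2\psi+8\rho$. ∎

All our lower bounds use one family of distributions. Let $k\ge2$, $\eta_0\ge0$ and $\xi>0$ satisfy $k(\eta_0+\xi)\le1/2$. Consider distinct atoms $z_0$ and $z_{ij}$, with $i\in[d]$ and $j\in[k]$. For $\theta\in[k]^d$ and $s\in[0,\xi]$, let

$$P_{\theta,s}(z_{ij})=\frac{\eta_0+s\,\mathbf 1\{j\ne\theta_i\}}d,$$

with the remaining mass on $z_0$. Put $s_t=\max\{0,\xi-(T+1-t)\Delta/2\}$.

**Lemma 4.** *Let $w=d\log k$ and assume that*

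$$4\xi\le\max\big\{\sqrt{\eta_0w/T},\ w/T,\ (\eta_0w\Delta)^{1/3},\ (w\Delta)^{1/2}\big\}.$$

*Let $\theta$ be uniform and, given $\theta$, let example $t$ be drawn from $P_{\theta,s_t}$, independently for $t\le T$. Then every estimator satisfies $\Pr[\widehat\theta_i\ne\theta_i]\ge1/7$ for each $i$.*

*Proof.* Fix the other coordinates of $\theta$. Let $\mathbb P_j$ be the law of the sample when $\theta_i=j$. Let $\mathbb P_0$ be the law obtained by giving every $z_{ij}$, $j\in[k]$, the mass $(\eta_0+s_t)/d$ at time $t$. The mass of $z_0$ is still at least $1/2$.

At time $t$, the $\chi^2$-divergence of the first law from the second is zero if $s_t=0$, and is always at most $2\xi^2/(d(\eta_0+\xi))$. The number $n$ of times $t\le T$ with $s_t>0$ is at most $\min\{T,2\xi/\Delta\}$. Whichever term attains the maximum in the assumption, we obtain $n\xi^2/(\eta_0+\xi)\le w/4$. Therefore

$$\mathbb E_0\big[(d\mathbb P_j/d\mathbb P_0)^2\big]\le e^{w/(2d)}=\sqrt k.$$

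Two applications of the Cauchy–Schwarz inequality give

$$\frac1k\sum_j\mathbb P_j[\widehat\theta_i=j]\le\frac{k^{1/4}}k\sum_j\sqrt{\mathbb P_0[\widehat\theta_i=j]}\le k^{-1/4}<\frac67.\qquad∎$$

We can now state the main result. The symbol $\asymp$ denotes equality up to absolute constant factors.

**Theorem 3.** *For all $d,T\ge1$, $\Delta\ge0$ and $\eta\in[0,1]$,*

$$\mathcal E(L_1)\asymp\mathcal E(\operatorname{disc}^*)\asymp r(d),$$

$$\mathcal E(\operatorname{disc}_{\mathcal Y})\asymp\mathcal E^{\rm prop}(\operatorname{disc}_{\mathcal Y})\asymp\mathcal E^{\rm prop}(\operatorname{disc}^*)\asymp r(d\Lambda).$$

*For $\eta=0$, the lower bounds hold even when all labels are given by one fixed target in $H$.*

*Proof.* The upper bounds follow from Proposition 3 and the ordering $\operatorname{disc}_{\mathcal Y}\le\operatorname{disc}^*\le L_1$. By the same ordering, three lower bounds suffice. Our domains are finite, so a randomized predictor can be treated as a random choice of a binary one. Put $\eta_0=\eta/40$.

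*Lower bound on $\mathcal E(L_1)$.* This is the usual hypercube construction. Take $k=2$ and $\xi=r(d)/150$, which satisfy the assumptions of Lemma 4. Let $H$ consist of all binary functions on $\{0,\dots,d\}$ that vanish at $0$. Put $z_0=(0,0)$, $z_{ij}=(i,j-1)$ and $D_t=P_{\theta,s_t}$ for $t\le T+1$.

Consecutive distributions are at $L_1$ distance at most $\Delta$. The best hypothesis errs exactly on the atoms $z_{i\theta_i}$ and has loss $\eta_0$. At each point $i\geq1$, a predictor errs on one of the two atoms, and it pays an extra $\xi/d$ if that atom is not $z_{i\theta_i}$. By Lemma 4, the excess error is at least $\xi/7$ for some $\theta$.

*Lower bound on $\mathcal E^{\rm prop}(\operatorname{disc}^*)$.* We use a drifting version of the sparse constructions of [2, 7, 13]. Take $k=\lceil\sqrt{e/\bar\eta}\,\rceil$ and $\xi=r(d\Lambda)/150$. Since $r(d\Lambda)\le4\Lambda\bar\eta$ and $\Lambda\sqrt{\bar\eta}\le2/\sqrt e$,

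$$k(\eta_0+\xi)\le2\sqrt{e/\bar\eta}\cdot\Lambda\bar\eta/8\le1/2.$$

Since $\log k\ge\Lambda/2$, the maximum in Lemma 4 is at least $r(d\Lambda)/36\ge4\xi$.

Let $\mathcal X=\{0\}\cup([d]\times[k])$, and let $h_\theta$ be the indicator of $\{(i,\theta_i):i\in[d]\}$. The set $H=\{h_\theta:\theta\in[k]^d\}$ has VC-dimension $d$. Put $z_0=(0,0)$, $z_{ij}=((i,j),0)$ and $D_t=P_{\theta,s_t}$ for $t\le T+1$. Then

$$\mathcal L_{P_{\theta,s}}(h_{\theta'})=\eta_0+\frac sd\,\big|\{i:\theta'_i\ne\theta_i\}\big|.\tag{14}$$

Two hypotheses disagree on at most $2d$ points, none of which is $0$. Hence $\operatorname{disc}^*(D_t,D_{t+1})\le2|s_{t+1}-s_t|\le\Delta$. By (14) and Lemma 4, every proper algorithm has excess error at least $\xi/7$ for some $\theta$.

*Lower bound on $\mathcal E(\operatorname{disc}_{\mathcal Y})$.* Keep the last construction and change only the test distribution. Let $D_{T+1}$ give mass $\xi/(2d)$ to each example $((i,j),h_\theta(i,j))$, mass $\eta_0$ to $(0,1)$, and the remaining mass, which is at least $1/2$, to $(0,0)$.

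Each wrong coordinate of $\theta'$ now causes two errors of mass $\xi/(2d)$. The loss of $h_{\theta'}$ is thus still given by (14) with $s=\xi$. Therefore $\operatorname{disc}_{\mathcal Y}(P_{\theta,\xi},D_{T+1})=0$, and the sequence is admissible.

Under this test distribution, $h_\theta$ is the Bayes classifier. Given any binary predictor $g$, let $\widehat\theta_i$ be the first $j$ with $g(i,j)=1$, or $1$ if there is none. If $\widehat\theta_i\ne\theta_i$, then $g$ differs from $h_\theta$ at some point $(i,j)$, which costs $\xi/(2d)$. By Lemma 4, every algorithm has excess error at least $\xi/14$ for some $\theta$.

When $\eta=0$, in all three constructions, every example of positive mass is labeled by the best hypothesis. ∎

The last construction shows what the $\mathcal Y$-discrepancy misses. When $\eta=0$, the constant prediction $0$ is perfect on every training distribution. The test distribution then puts mass on positive points that could never have been observed, without changing the loss of any hypothesis. For $k\ge3$, the same move changes the disagreement of some pair of hypotheses by $\xi$, so the other discrepancy detects it.

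Letting $T\to\infty$ in Theorem 3 gives the following long-run rates for $0<d\Delta\le1$.

| Bounded divergence | $\eta\le\sqrt{d\Delta}$ | $\eta\ge\sqrt{d\Delta}$ |
|---|---|---|
| $L_1$, or both discrepancies | $\sqrt{d\Delta}$ | $(\eta d\Delta)^{1/3}$ |
| $\mathcal Y$-discrepancy only | $\sqrt{d\Delta\log\frac e{d\Delta}}$ | $\big(\eta d\Delta\log\frac e\eta\big)^{1/3}+\sqrt{d\Delta\log\frac e\eta}$ |

For constant $\eta$, both rows reduce to the rate $(d\Delta)^{1/3}$ of [18, 24].

## 6 Conclusion

We determined the minimax tracking error of VC classes under discrepancy drift at every sample size and error level. The two discrepancies play different roles. The $\mathcal Y$-discrepancy supports the optimal rate of proper learning and, in the worst case, nothing better. Adding the discrepancy between pairs of hypotheses, which can be estimated from unlabeled data, recovers the full rate of the $L_1$ model.

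In the realizable case, a majority of three empirical risk minimizers attains that rate. Our general algorithm is not computationally efficient, takes $\eta$ and $\Delta$ as inputs, and is analyzed in expectation. We leave open whether the same guarantee can be obtained with polynomially many calls to an empirical risk minimizer.
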